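# How Many False Alarms Must Survive Pruning? Worst-Case Limits of mBlock-StOMP With a Bounded Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm mBlock-StOMP adds a pruning step to block stagewise orthogonal matching pursuit in order to remove false alarms. We ask how far any pruning rule, on any measurement matrix, can go in this direction. The goal is exact recovery from $n$ noiseless measurements, with probability at least $1/2$, of each signal having $k$ nonzero blocks among $M$ blocks of length $d$. The dynamic range is unrestricted, and thresholds are taken from a finite set of positive multiples of the residual norm. Put $\nu=\lfloor n/d\rfloor$ and $a=\ln(M/\nu)/\ln(\nu/k)$, and suppose that $k\to\infty$, $\nu/k\to\infty$ and $\ln(1+a)=o(\ln(\nu/k))$. For any fixed number $S\ge3$ of stages, the least possible number of surviving false alarms lies between $ak$ and $(a+1)k$, up to $o((1+a)k)$. The lower bound holds even if the pruning rule knows the signal. The upper bound is attained on a designed random matrix by least-squares amplitude pruning with prescribed counts. At undersampling ratio $\delta$, we show that the worst-case phase transition is at most $\ln S/(d\ln(1/\delta))$, and that it is zero if $\delta<1/S$ and only $o(n)$ false alarms survive.

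**Key words** Block sparse, false alarm, group testing, lower bound, phase transition

## 1 Introduction

Consider the underdetermined system

$$y=\Phi x,\qquad \Phi\in\mathbb R^{n\times N},\quad n<N=Md.$$

The matrix and the signal are divided into blocks $\Phi[j]$ and $x[j]$ of $d$ columns and $d$ entries. The block support $T=\{j:x[j]\ne0\}$ has $k$ elements.

Stagewise orthogonal matching pursuit (StOMP) [1] and its block version Block-StOMP [2] aim to find $T$ in a fixed number of stages, typically ten. Each stage selects many blocks, including some outside $T$, which are called false alarms. Building on [3], Huang and Zhou [4] proposed mBlock-StOMP, which prunes the selected blocks by their least-squares amplitudes. Their predicted phase transition [4, (10)] assumes that no false alarm survives. This raises two questions. How few false alarms can survive, and how far can pruning raise the phase transition?

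We study both questions for guarantees that hold regardless of the amplitudes of $x$. Existing guarantees of this kind for CoSaMP [5], subspace pursuit [6] and orthogonal matching pursuit [7] assume a restricted isometry property and use $O(k)$ iterations. Rapidly decaying signals are recognized as the slow case in [5], [6], and we use them too. Those observations concern particular algorithms. To our knowledge, no published lower bound covers all matrices and all pruning rules. In fact, once pruning is allowed, the linear count suggested by decaying signals does not hold for all matrices.

The other relevant ideas come from group testing. Discarding every item that lies in a negative test is the COMP rule [8], and using it to obtain a short list underlies two-stage testing [9]. Sudocodes [10] use zero measurements in the same way, with a purpose-built decoder. Testing with few positive responses is studied in [11]. We show that surviving false alarms play the role of those positive responses.

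The contributions are as follows.

1) We bound the worst-case success probability for every matrix and every pruning rule, under a class of threshold rules that includes both strategies of [4].

2) We construct a random matrix on which amplitude pruning recovers any given signal in three stages, with an explicit failure probability. For $d\ge2$, four stages suffice with unit-norm columns.

3) Under the growth conditions in the abstract, the two results determine the least number of surviving false alarms to within one per true block, apart from lower-order terms.

4) For fixed $S\ge3$ and small $\delta=n/N$, they show that the best worst-case phase transition has order $1/(d\ln(1/\delta))$.

These results concern exact recovery with unrestricted dynamic range. They do not contradict the simulations in [4], which use Gaussian amplitudes and a fixed error tolerance.

Section 2 describes the algorithms and the matrix. Section 3 states the main results, Section 4 treats phase transitions, and Section 5 concludes. The main proofs are in the Appendix.

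We write $[m]=\{1,\dots,m\}$, $\nu=\lfloor n/d\rfloor$ and $\rho=k/n$. Norms are Euclidean or Frobenius, and $\mathrm{Bin}$ denotes a binomial random variable.

## 2 Stagewise Schemes and a Matrix Design

### 2.1 Review of mBlock-StOMP

Table I gives one stage, with the thresholding and pruning rules left open. Initially $I_0=\varnothing$ and $r_0=y$.

**TABLE I. Stage $s$, performed while $s\le S$ and $r_{s-1}\ne0$**

| Step | Operation |
|---|---|
| 1. Matched filtering | Compute $c_s(j)=n\Vert\Phi[j]^Tr_{s-1}\Vert^2/\Vert r_{s-1}\Vert^2$. |
| 2. Thresholding | Choose candidates $J_s\subseteq[M]\setminus I_{s-1}$. |
| 3. Trial fit | Fit $y$ by least squares on $I_{s-1}\cup J_s$. |
| 4. Pruning | Form $I_s$ by adding a subset of $J_s$ to $I_{s-1}$. |
| 5. Update | Let $x_s$ be the least-squares fit on $I_s$, and set $r_s=y-\Phi x_s$. |

As in [4], Step 3 inverts a Gram matrix. The run therefore fails unless the columns in $I_{s-1}\cup J_s$ are independent. In particular, $|I_{s-1}\cup J_s|\le\nu$.

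*Threshold rules.* We fix a finite set $\mathcal T\subset(0,\infty)$ that does not depend on $x$. The set $J_s$ may be any function of $\Phi$, $s$, the earlier sets $J_1,I_1,\dots,J_{s-1},I_{s-1}$, and the signs of $c_s(j)-t$ for $j\in[M]$ and $t\in\mathcal T$.

This includes *fixed thresholds*, $J_s=\{j:c_s(j)>t_s\}$, and hence the CFAR strategy of [4]. It also includes CFDR, which compares the statistics with finitely many chi-square quantiles. It does not include selecting a prescribed number of the largest statistics.

*Pruning rules.* Step 4 is arbitrary and may depend on $x$. Block-StOMP retains all of $J_s$. *Amplitude pruning* retains the $\ell_s$ candidates whose trial coefficients have the largest norms, or all candidates if there are fewer. Ties are broken by index. In [4], $\ell_s$ comes from an estimated true discovery rate. In our construction it is prescribed.

A *scheme* is a random choice of $\Phi$, $\mathcal T$ and the two rules, with a law that does not depend on $x$. Its worst-case success probability is

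$$p=\inf_x P\{x_s=x\text{ for some }s\le S\},$$

where $x$ ranges over signals with exactly $k$ nonzero blocks. We define $p_F$ in the same way, with the added requirement $|I_s\setminus T|\le F$.

### 2.2 A Matrix for Three-Stage Recovery

Choose $\eta\in(0,1)$ and integers $w\ge1$, $m>kw$ and $L\ge k$ with $m+L+3\le\nu$. Put

$$\gamma=\frac{\eta}{32m^2},\qquad \varepsilon=\frac{\gamma}{16m^3}.$$

Let $u,o,e_1,\dots,e_m$ be orthonormal in $\mathbb R^{m+L+2}$, and let $H$ be their $L$-dimensional orthogonal complement. By a uniformly random permutation, label the blocks as one *carrier* $0$, the *tests* $1,\dots,m$, one *probe* $*$, and a remaining set $D$ of *data blocks*. Define

$$
\begin{aligned}
\psi_0&=\xi_0u, &\qquad \psi_i&=\xi_i(u+e_i)\quad(i\in[m]),\\
\psi_*&=\varepsilon\Big(o+\sum_{i=1}^me_i\Big), &
\psi_j&=\varepsilon^2\xi_j\Big(\tfrac12u+o+\sum_{i\in A_j}e_i+\varepsilon g_j\Big)\quad(j\in D).
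\end{aligned}\tag{1}
$$

Each $\xi_j$ is uniform on $[1,1+1/(4m)]$. Each $A_j$ is the set of values of $w$ uniform draws from $[m]$. All these choices are independent. The $g_j$ are unit vectors in $H$, any $L$ or fewer of which are independent; normalized Vandermonde vectors will do.

Set $\Phi[j]=\psi_j\otimes \mathrm{Id}_d$, and append zero rows to reach $n$ rows. With $\Delta=m-kw+1$, use the thresholds $t_s=n\tau_s^2$ and the pruning counts in Table II.

**TABLE II. Parameters of the three stages**

| $s$ | $\tau_s$ | $\ell_s$ |
|---|---|---|
| 1 | $\gamma/(2m^2)$ | $kw+1$ |
| 2 | $\varepsilon/2$ | $1$ |
| 3 | $\varepsilon^2\big(1-\frac3{2\Delta}\big)\big/\sqrt{1-1/\Delta}$ | $k$ |

Stage 1 selects every test. A test has a nonzero trial coefficient exactly when a true block touches it, however small that block is. The surviving false alarms thus store the outcome of a group test. Stage 2 selects the probe, which writes this outcome into the residual. Stage 3 reads off the COMP list and solves for $x$ on it.

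## 3 Theoretical Analysis

### 3.1 Main Results

The following theorems are proved in Appendices A, B and C.

**Theorem 1 (lower bounds).** Let $2S<k\le\nu$ and $h=k-2S$. Every $S$-stage scheme of Section 2.1 satisfies the following.

1) Without pruning, $p\le P\{\mathrm{Bin}(k,\delta)\ge h\}$.

2) With any pruning rule, $p\le S^\nu P\{\mathrm{Bin}(k,\delta)\ge h\}$.

3) With any pruning rule and any integer $F\ge0$ such that $K=k+F\le\nu$,

$$
p_F\le\Bigg[\sum_{i=0}^K\binom{S\nu}{i}\Bigg]\binom kh\frac{\binom Kh}{\binom Mh}
\le\Big(\frac{eS\nu}{K}\Big)^K2^k\Big(\frac KM\Big)^h. \tag{2}
$$

**Theorem 2 (construction).** For each $x$ with $k$ nonzero blocks, the scheme of Section 2.2 recovers $x$ within three stages, with at most $kw+3$ surviving false alarms, with probability at least

$$1-\eta-\frac{3k}M-P\big\{\mathrm{Bin}\big(M,(kw/m)^w\big)>L-k\big\}. \tag{3}$$

If $d\ge2$, the same guarantee holds for a four-stage scheme with unit-norm columns, fixed thresholds and amplitude pruning. The term $3k/M$ can be dropped if three blocks of $x$ are known in advance to vanish.

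Let $F^*$ be the least $F$ for which some $S$-stage scheme has $p_F\ge1/2$.

**Theorem 3 (number of false alarms).** Fix $d$ and $S\ge3$, and put $a=\ln(M/\nu)/\ln(\nu/k)$. If $k\to\infty$, $\nu/k\to\infty$ and $\ln(1+a)=o(\ln(\nu/k))$, then

$$a-o(1+a)\le\frac{F^*}k\le a+1+o(1+a).$$

The scheme of Section 2.2 attains the upper bound with success probability tending to one. If in addition $a\to\infty$, then $F^*\sim ak$.

For example, if $\nu=k^2$ and $M=k^{12}$, then about $10k$ false alarms must survive, and about $11k$ are enough. Allowing ten stages instead of three does not change these figures, and neither does revealing $x$ to the pruning rule.

## 4 Phase Transitions and Comparisons

### 4.1 Limits on the Phase Transition

**Corollary 1.** Fix $d$ and $S$. Let $n\to\infty$ with $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1/d)$. For the schemes of Section 2.1, the following hold.

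1) Without pruning, $p\to0$.

2) With any pruning rule, $p\to0$ if $d\rho>\ln S/\ln(1/\delta)$.

3) With any pruning rule, $p_F\to0$ if $F=o(n)$ and $\delta<1/S$.

4) Let $S\ge3$ and $0<c<1/e$. If $\delta$ is small enough in terms of $c$ and $d\rho\le c/\ln(1/\delta)$, then the scheme of Section 2.2 attains $\liminf p\ge1-3\delta$.

*Proof:* Parts 1) and 2) follow from Theorem 1 and the bound $P\{\mathrm{Bin}(k,q)\ge k-2S\}\le k^{2S}q^{k-2S}$.

For 3), the case $S=1$ is covered by 2). If $S\ge2$, then eventually $K\le S\nu/2$, and $K-h=o(n)$. The sum in (2) is then at most

$$(K+1)\binom{S\nu}{h}\binom{S\nu}{K-h}=e^{o(n)}\binom{S\nu}h.$$

Also $\binom kh\binom Kh=e^{o(n)}$. Hence $p_F\le e^{o(n)}(S\nu/M)^h\to0$.

For 4), fix $\beta\in(0,1-ec)$ and take

$$L=\lfloor\beta\nu\rfloor,\qquad m=\nu-L-3,\qquad w=\lceil\ln(4/(\beta\delta))\rceil.$$

For small $\delta$ and large $n$, we have $kw/m\le1/e$ and $k\le L/2$. The binomial variable in (3) has mean at most $Me^{-w}\le(1+o(1))L/4$, so its tail tends to zero by Chebyshev's inequality. Finally, $k/M\to d\rho\delta<\delta$, and we let $\eta\to0$. ■

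Part 3) applies to the ideal pruning assumed in [4, (10)]. With ten stages and $\delta<0.1$, that ideal has worst-case phase transition zero on every matrix. For small $\delta$, Part 4) gives a positive transition by letting false alarms survive.

**Remark 1.** For fixed $S\ge2$ and $\delta\to0$, the constant $\ln S$ in Part 2) is exact for the full class of Section 2.1.

To see this, take a matrix in which any $\nu$ blocks are independent. Put $\ell=\lfloor\nu/S\rfloor$ and $L=\nu-(S-1)\ell$. At each stage $s<S$, offer $J_s=[\nu]\setminus I_{s-1}$ and retain $\ell$ blocks. There are $S^{\nu-o(\nu)}$ possible histories. Attach to each an independent uniform $L$-subset of $[M]$, whose unretained members form $J_S$.

If $k\le L$, each such subset contains $T$ with probability at least $(L/(eM))^k$. So when

$$d\rho<\min\{1/S,\ \ln S/\ln(eS/\delta)\},$$

some subset contains $T$ with probability tending to one. A pruning rule that knows $T$ can choose the corresponding history. This scheme is not practical, but it shows that a stronger bound would have to restrict the rules.

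### 4.2 Comparison With Other Recovery Algorithms

By Theorem 1 and Chebyshev's inequality, Block-StOMP needs

$$S\ge\tfrac12\big((1-\delta)k-\sqrt k\big)$$

stages to reach $p\ge1/2$, on any matrix. In the range of Corollary 1, Part 4), pruning therefore reduces the best possible number of stages from linear in $k$ to at most three.

Bounding the number of stages has a cost. Model-based recovery [12] needs only $O(kd+k\ln(M/k))$ measurements, so the logarithm is paid once per block. In the setting of Corollary 1, a scheme with $p\ge1/2$ needs

$$n\ge(1-o(1))\,kd\ln(1/\delta)/\ln S,$$

so the logarithm is paid once per entry.

## 5 Conclusions

For exact recovery at unrestricted dynamic range in a bounded number of stages, false alarms carry information that thresholding cannot supply. Each thresholding step can account for at most two of the missed blocks. The rest must be located through the choices made in pruning. Counting those choices gives a lower bound on the surviving false alarms, and under the conditions of Theorem 3 a three-stage design meets it to within about one per true block.

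The designed matrix is ill-conditioned, its guarantee is for each signal separately, and we claim no robustness to noise. It remains open whether amplitude pruning with fixed thresholds can attain the factor $\ln S$, and whether it can match Theorem 2 in two stages.

## Appendix

### A. Proof of Theorem 1

Fix a realization of the scheme. Let $\omega=(j_1,\dots,j_k)$ be a uniformly random sequence of distinct blocks, and let $T$ be its set of entries. List the columns of $\Phi[j_1],\dots,\Phi[j_k]$ in order as $v_1,\dots,v_{kd}$. For $\lambda\in(0,1)$, let $x(\omega,\lambda)$ have coefficient $\lambda^{2^q}$ on $v_q$.

For $I\subseteq[M]$, let $\Pi_I$ project onto the orthogonal complement of the columns in $I$. When $I_{s-1}=I$, the sign of $c_s(j)-t$ is that of

$$G(r)=n\|\Phi[j]^Tr\|^2-t\|r\|^2,\qquad r=\sum_{q=1}^{kd}\lambda^{2^q}\Pi_Iv_q. \tag{4}$$

This is a polynomial in $\lambda$. Call its sign for all sufficiently small $\lambda>0$ its *limit sign*.

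Put $V_i=\mathrm{span}\{\Pi_Iv_q:q\le id\}$. Let $i(I)$ be the least $i$ with $\dim V_i>d$, or $k$ if there is none. Whether $i(I)\le i$ depends only on $I$ and $j_1,\dots,j_i$.

**Lemma 1.** We have $\dim V_{i(I)}\le2d$. The limit signs associated with $I$, and whether $T\subseteq I$, are determined by $I$ and $j_1,\dots,j_{i(I)}$.

*Proof:* Write $i=i(I)$. The dimension bound holds because $\dim V_{i-1}\le d$. If $i=k$, the second claim is immediate.

Otherwise $\dim V_i>d$, so $T\not\subseteq I$. For each $j$, the space $V_i$ contains a nonzero vector orthogonal to the $d$ columns of $\Phi[j]$. Since $t>0$, $G$ is negative at that vector. Hence $G(\sum_{q\le id}z_q\Pi_Iv_q)$ is a nonzero quadratic form in $z_1,\dots,z_{id}$.

Substitute $z_q=\lambda^{2^q}$. The monomials $z_qz_{q'}$ with $q\le q'\le id$ receive distinct exponents, all at most $2^{id+1}$. Every monomial involving an index above $id$ receives a larger exponent. The lowest-order nonzero term of (4) is therefore determined by $I$ and $j_1,\dots,j_i$. ■

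A *script* is a sequence $\sigma=(\sigma_1,\dots,\sigma_S)$ of subsets of $[\nu]$. Its *limit run* on $\omega$ consists of $S$ stages, defined as follows.

- If $T\subseteq I_{s-1}$, put $J_s=\varnothing$. Otherwise obtain $J_s$ by applying the threshold rule to the limit signs. The rule is extended arbitrarily to inputs on which it is undefined.
- For each $b\in\sigma_s$, retain the $b$th smallest element of $J_s$, if there is one.

Let $W(\sigma,K)$ be the event that, in this run, $T\subseteq I_S$, $|I_S|\le K$, and the columns in $I_S$ are independent.

**Lemma 2.** For every script and $k\le K\le\nu$,

$$P_\omega\big(W(\sigma,K)\big)\le\min\Bigg\{P\{\mathrm{Bin}(k,K/M)\ge h\},\ \binom kh\frac{\binom Kh}{\binom Mh}\Bigg\}.$$

*Proof:* Reveal $j_1,j_2,\dots$ in order and only as needed. By Lemma 1, stage $s$ can be carried out once the entries up to $i(I_{s-1})$ are known. After stage $S$, reveal the rest.

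Let $D_i$ be the retained set at the moment $j_i$ is revealed. It is a function of $j_1,\dots,j_{i-1}$. Call $i$ a *hit* if

$$j_i\in D_i\quad\text{and}\quad|D_i\cup\{j_1,\dots,j_{i-1}\}|\le K.$$

Given $j_1,\dots,j_{i-1}$, a hit has probability at most

$$q_i=\frac{K-i+1}{M-i+1}\le\frac KM.$$

The number of hits is therefore stochastically dominated by $\mathrm{Bin}(k,K/M)$. Since $q_i$ is nonincreasing, any $h$ given indices are all hits with probability at most $q_1\cdots q_h=\binom Kh/\binom Mh$.

It remains to show that $W(\sigma,K)$ forces at least $h$ hits. On this event, the size condition in the definition of a hit always holds. Every index revealed after stage $S$ is then a hit.

Consider the non-hits revealed during stage $s$. Their blocks lie in $I_S\setminus I_{s-1}$, so their columns remain independent after projection by $\Pi_{I_{s-1}}$. By Lemma 1, these projections lie in a space of dimension at most $2d$. Thus each stage has at most two non-hits, and there are at least $k-2S$ hits. ■

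Let $E_\lambda$ be the event that all the polynomials (4), over all $\omega,I,j,t$, have their limit signs at $\lambda$. There are finitely many for each realization of the scheme. Hence $P(E_\lambda)\to1$ as $\lambda\to0$.

On $E_\lambda$, a successful run on $x(\omega,\lambda)$ agrees with the limit run of the script that records its pruning decisions. This holds however those decisions were made. Averaging over $\omega$ bounds the worst-case success probability by

$$P(E_\lambda^c)+(\text{number of scripts needed})\times(\text{bound of Lemma 2}).$$

We count the scripts in each case.

1) Without pruning, the single script with every $\sigma_s=[\nu]$ suffices. Take $K=\nu$, and note that $\nu/M\le\delta$.

2) Again take $K=\nu$. We may set $\sigma_S=[\nu]$, because the columns in $I_{S-1}\cup J_S$ are independent. For $s<S$, the recorded set $\sigma_s$ lies in $[\nu-|\sigma_1|-\dots-|\sigma_{s-1}|]$. By the multinomial theorem there are $S^\nu$ such scripts.

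3) With at most $F$ false alarms, $\sum_s|\sigma_s|\le K$. There are $\sum_{i\le K}\binom{S\nu}i\le(eS\nu/K)^K$ such scripts.

Letting $\lambda\to0$ completes the proof. ■

### B. Proof of Theorem 2

Condition on the labeling and assume that the probe is not in $T$. Regard each $x[j]$ as a row vector. The measurement then becomes the matrix $Y=\sum_j\psi_jx[j]$, and the residuals become matrices $R_s$. Block $j$ is a candidate at stage $s$ exactly when

$$\|\psi_j^TR_{s-1}\|>\tau_s\|R_{s-1}\|.$$

In particular, it is not a candidate if $\|\psi_j\|\le\tau_s$.

Put $b_j=\xi_jx[j]$ for the carrier and the tests, and $b_j=\varepsilon^2\xi_jx[j]$ for $j\in D$. Define

$$B=\max_{j\ne *}\frac{\|b_j\|}{\xi_j},\qquad B'=\max_{j\in D}\frac{\|b_j\|}{\xi_j},\qquad f=\sum_{j\in D}b_j.$$

Neither $B$ nor $B'$ depends on $\xi$. Each vector in parentheses in (1) has norm at most $\sqrt{m+1}\le m$. Since $k<m$, it follows that $\|Y\|\le2m^2B$.

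*A good event.* For $0\le i\le m$, we have $\psi_i^TY=\xi_i\sum_{j\ne*}c_{ij}b_j$, where every $c_{ij}\ge1/2$ and no $c_{ij}$ depends on $\xi$.

Condition on everything except $\xi_j$ for one block attaining $B$. The inequality $\|\sum_jc_{ij}b_j\|\le\gamma B$ confines this variable to an interval of length at most $4\gamma$. It therefore has probability at most $16m\gamma$. The same argument applies to $f$ when $B'>0$. As $m+2\le2m$, with probability at least $1-\eta$ we have

$$\|\psi_i^TY\|>\gamma B\quad(0\le i\le m),\qquad \|f\|>\gamma B'\ \text{ if }B'>0. \tag{5}$$

Assume (5) from now on.

*Stage 1.* The carrier and all tests pass the threshold. Every other $\psi_j$ has norm at most $\varepsilon m\le\tau_1$. Thus $J_1=\{0,\dots,m\}$.

If $T\cap D=\varnothing$, the trial fit equals $x$, pruning retains $T$, and we are done. Otherwise, the trial coefficients of test $i$ and of the carrier are

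$$\xi_i^{-1}\Big(b_i+\sum_{j\in D:\,i\in A_j}b_j\Big)
\quad\text{and}\quad
\xi_0^{-1}\Big(b_0+\sum_{j\in D}\big(\tfrac12-|A_j|\big)b_j\Big).$$

The $\xi_j$ are independent and continuous. So almost surely the second coefficient is nonzero, and the first is nonzero exactly when $i$ belongs to

$$Q_0=(T\cap[m])\cup\bigcup_{j\in T\cap D}A_j.$$

Since $|Q_0|\le kw$, pruning gives $I_1=\{0\}\cup Q$ with $Q_0\subseteq Q\subseteq[m]$ and $|Q|=kw$. The set $Q$ does not depend on the $A_j$ with $j\notin T$. The residual is

$$R_1=of+E,\qquad E=\varepsilon\sum_{j\in D}g_jb_j.$$

With $\zeta=1/(8m)$, (5) gives $\|E\|\le2\varepsilon mB'\le\zeta\|f\|$.

*Stage 2.* The tests are orthogonal to $R_1$. Each data vector has norm at most $2\varepsilon^2m\le\tau_2$. The probe satisfies

$$\|\psi_*^TR_1\|=\varepsilon\|f\|>\tau_2\|R_1\|.$$

Hence $J_2=\{*\}$, and the probe is retained.

After projecting out $I_1$, the probe is parallel to $v=o+\sum_{i\in[m]\setminus Q}e_i$, where $\|v\|^2=\Delta\in[2,m]$. Writing $\kappa=\sqrt{1-1/\Delta}\ge1/\sqrt2$, we obtain

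$$R_2=(o-v/\Delta)f+E,\qquad \kappa\|f\|\le\|R_2\|\le(\kappa+\zeta)\|f\|.$$

*Stage 3.* For $j\in D$, let $n_j=|A_j\setminus Q|$, so that $0\le n_j\le\Delta-1$. Then

$$\psi_j^TR_2=\varepsilon^2\xi_j\Big[\Big(1-\frac{1+n_j}\Delta\Big)f+\varepsilon g_j^TE\Big].$$

Measure all quantities in units of $\varepsilon^2\|f\|$. The threshold $\tau_3\|R_2\|$ lies between $1-\frac3{2\Delta}$ and $1-\frac3{2\Delta}+2\zeta$.

- If $n_j=0$, then $\|\psi_j^TR_2\|\ge1-\frac1\Delta-\zeta$. This exceeds the threshold, because $3\zeta<\frac1{2\Delta}$.
- If $n_j\ge1$, then $\|\psi_j^TR_2\|\le1-\frac2\Delta+\frac1{4m}+2\zeta\le1-\frac3{2\Delta}$. This does not exceed the threshold.

So $J_3$ consists of the list $\Lambda=\{j\in D:A_j\subseteq Q\}$ and possibly some tests. Moreover, $T\subseteq I_2\cup\Lambda$.

Given $Q$, the blocks of $D\setminus T$ enter $\Lambda$ independently, each with probability $(kw/m)^w$. Thus $P\{|\Lambda|>L\}$ is at most the binomial tail in (3).

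Suppose $|\Lambda|\le L$. Then the vectors of $\Lambda$, the probe, the tests and the carrier are independent, as one sees by inspecting the components in $H$, $o$, the $e_i$ and $u$, in that order. The trial fit therefore equals $x$. Retaining its $k$ largest candidates keeps all of $T$, so $x_3=x$ and $|I_3|\le kw+2+k$.

*Unit-norm columns.* Let $d\ge2$. Reserve two more labels, $+$ and $-$, and assume that these blocks are also outside $T$. Build (1) on the other blocks, with $\eta/2$ in place of $\eta$.

Let $Z$ be the $d\times d$ matrix with $Z_{12}=Z_{21}=1/2$ and all other entries zero. Let the $O_j$ be independent Haar orthogonal matrices. For $0<\mu\le1/(4m)$, define

$$
\Phi[\pm]=\begin{bmatrix}(\mathrm{Id}_d\pm Z)^{1/2}\\0\end{bmatrix},\qquad
\Phi[j]=\begin{bmatrix}\sqrt{1-\mu^2\|\psi_j\|^2}\,O_j\\ \mu\,\psi_j\otimes\mathrm{Id}_d\end{bmatrix}.
$$

This uses $d(m+L+3)\le n$ rows. All columns have unit norm, and every block other than $\pm$ has orthonormal columns.

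Write $y=(y',\mu y'')$ with $y'\in\mathbb R^d$, and let $X=\max_j\|x[j]\|$. Since $\|\psi_j\|\le2m$, we have $\|y''\|\le2m^2X$.

Condition on everything except $O_j$ for a block attaining $X$. Each of $y'_1,y'_2$ is then a constant plus a multiple, at least $X/2$, of a coordinate of a uniform unit vector. That coordinate has no atoms, because $d\ge2$. Hence there is $\gamma'=\gamma'(d,\eta)>0$ such that $|y_1'|,|y_2'|>\gamma'X$ with probability at least $1-\eta/2$. Choosing $\mu\le\gamma'/(2m^2)$ then gives $|y_1'y_2'|>\mu^2\|y''\|^2$.

Add an initial stage with threshold $t=n$ and pruning count one. A block with orthonormal columns cannot exceed this threshold. Since

$$\|\Phi[\pm]^Ty\|^2=\|y'\|^2\pm y_1'y_2',$$

exactly one of $\pm$ exceeds it. That block spans the first $d$ coordinates, so retaining it removes them from all later residuals and fits. The remaining run is the three-stage run above, with each $\tau_s$ replaced by $\mu\tau_s$. It has one more false alarm.

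Finally, the blocks $*,+,-$ meet $T$ with probability at most $3k/M$. If three zero blocks are known, we give them these labels. ■

### C. Proof of Theorem 3

Put $R=\nu/k$, so that $M=\nu R^a$ and $1+a=R^{o(1)}$.

For the upper bound, fix $\theta\in(0,1)$ and take

$$w=\lceil a+\theta(1+a)\rceil,\qquad m=\lfloor\nu/2\rfloor,\qquad L=\nu-m-3.$$

Then $kw/m=R^{-1+o(1)}$, so these parameters are eventually admissible. The binomial mean in (3) is

$$M(kw/m)^w=\nu R^{\,a-(1-o(1))w}=o(\nu).$$

By Markov's inequality, and with $\eta\to0$, the probability (3) tends to one. Thus

$$F^*/k\le a+1+\theta(1+a)+3/k.$$

Letting $\theta\to0$ sufficiently slowly gives the upper bound.

For the lower bound, put $K=k+F^*$. The upper bound shows that $K/k=R^{o(1)}$, and in particular that $K\le\nu$ eventually. Some scheme has $p_{F^*}\ge1/2$, so (2) gives

$$(k-2S)\ln\frac MK\le K\ln\frac{eS\nu}K+(k+1)\ln2.$$

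Here $\ln(M/K)=(1+a-o(1))\ln R$ and $\ln(eS\nu/K)\le(1+o(1))\ln R$. Dividing by $k\ln R$ yields $K/k\ge(1-o(1))(1+a)$. Hence $F^*/k\ge a-o(1+a)$. ■
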